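# A recursive multilevel method for global bound-constrained minimization in polylogarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized multilevel algorithm is presented for the global minimization of integral functionals discretized by piecewise linear elements on a uniform mesh. The unknown may be vector valued, and the integrand may be nonconvex and may change arbitrarily from one element to the next. We assume growth of order $p>1$, uniform local Lipschitz continuity, and bounds that are either absent or Lipschitz and uniformly separated. For a problem with $n$ variables and a fixed absolute accuracy $\epsilon$, the algorithm finds the global minimum value within $\epsilon$, and any requested component of one feasible $\epsilon$-minimizer, using $(\log n)^{O(1)}$ operations and element evaluations. It succeeds with probability at least $1-1/n$. The exponent depends on $\epsilon$ and on the constants in the assumptions, and is very large. We also show that at least a multiple of $\sqrt{\log n}$ evaluations is necessary, already for convex quadratic problems in two dimensions.

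**Keywords:** recursive methods, multilevel problems, global optimization, worst-case complexity, sublinear algorithms.

## 1 Introduction

Multilevel optimization rests on the hope that a discretized problem need not become much harder when its mesh is refined. Gratton, Mouffe, Toint and Weber-Mendonça (2007) pursued this aim for nonconvex bound-constrained problems. Building on Gratton, Sartenaer and Toint (2008) and on Gelman and Mandel (1990), they introduced the recursive infinity-norm trust-region algorithm RMTR$_\infty$. They proved that it reaches an $\epsilon$-critical point in $O(\epsilon^{-2})$ iterations, and discussed when this count is independent of the mesh. Recursive trust-region methods have since been extended to nonlinear mechanics (Gross and Krause, 2009) and to nonsmooth objectives (Baraldi, Hintermüller and Wang, 2025). For convex obstacle problems, the mesh dependence of multigrid rates has been studied by Badea (2014) and determined sharply by Park (2026).

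Two questions lie beyond these results. The first concerns the quality of the solution, since a critical point of a nonconvex energy may be far from optimal. Fantuzzi and Fuentes (2023) obtain global minimizers for a class of polynomial integrands, but as a limit of semidefinite relaxations of increasing order.

The second question concerns the total work, since even one iteration at the finest level visits all $n$ variables. Methods that inspect only a small part of the fine mesh, such as that of E and Engquist (2003), rely on scale separation or statistical homogeneity. The sublinear linear solvers of Andoni, Krauthgamer and Pogrow (2019) have a cost polynomial in the condition number, which here is a power of $n$.

We address both questions together. We consider piecewise linear elements on a uniform mesh of the unit cube, with an unrelated nonconvex integrand on each element. The integrands have growth of order $p>1$ and are uniformly locally Lipschitz. The bounds, if present, are Lipschitz and uniformly separated. Our main result, Theorem 4.12, is that *for each fixed $\epsilon>0$, the global minimum can be found within $\epsilon$, with high probability, in $(\log n)^{O(1)}$ operations*. The same work yields any prescribed component of a single feasible $\epsilon$-minimizer, as in the local computation model of Rubinfeld, Tamir, Vardi and Xie (2011).

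No periodicity, stationarity or separation of scales is assumed, and we know of no earlier polylogarithmic bound of this kind even for linear elliptic problems with arbitrary coefficients. Theorem 3.1 shows that a positive power of $\log n$ cannot be avoided. The results concern complexity only: our constants are far too large for practical use.

The proof has two parts. The first replaces the problem by a control problem on a tree of depth $O(\log n)$. It combines a randomly shifted hierarchy, in the spirit of Arora (1998), with the hierarchical basis of Yserentant (1986) and the Lipschitz truncation of Acerbi and Fusco (1984). This is not yet enough, because the usual way of sampling such a tree has a cost exponential in its depth (Kearns, Mansour and Ng, 2002).

The second part shows that a number of nested expectations *independent of the depth* suffices. This was known for optimal stopping (Goldberg and Chen, 2018) and for a bounded number of decisions (Chen, 2021), and related results hold for convex multistage programs (Zhang and Jaillet, 2025). Our problem is nonconvex and may require a step at every level. We treat it by combining the expansion of Goldberg and Chen with the smoothing and switching arguments of Krylov (2000) and Barles and Jakobsen (2005). We also apply the regret bound of Zinkevich (2003) at each vertex of the tree, following an idea of Even-Dar, Kakade and Mansour (2009).

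Section 2 states the problem and the algorithm. Section 3 proves the lower bound, and Section 4 proves the upper bound. Section 5 lists some questions that remain.

## 2 The problem and algorithm

Let $\Omega=[0,1]^d$ and $h=2^{-r}$ with $r\ge2$. The hyperplanes $z_a\in h\mathbb Z$ and $z_a-z_b\in h\mathbb Z$ ($a\ne b$) cut $\mathbb R^d$ into congruent simplices, which we call *elements*. This is the Freudenthal mesh of size $h$. We identify a continuous piecewise affine function $x:\Omega\to\mathbb R^m$ with its nodal values and consider

$$\min\ f(x)=\sum_{e\subset\Omega}|e|\,F_e\big(x(z_e),\nabla x|_e\big)\quad\text{subject to}\quad l\le x\le u,\quad x=0\text{ on }\partial\Omega,\tag{2.1}$$

where $|e|$ and $z_e$ are the volume and barycentre of $e$. There are $n=m(2^r-1)^d$ variables, and $f^*$ denotes the global minimum.

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $|\cdot|_\infty$ for its largest entry in absolute value. The *slope* of $x$ is the maximum of $|\nabla x|_\infty$. On our mesh, the entries of $\nabla x|_e$ are difference quotients along edges parallel to the axes. Nodewise maxima and minima therefore preserve any bound on the slope.

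We assume the following, for some $p>1$ and $\kappa\ge1$.

**A1.** $\kappa^{-1}|A|^p-\kappa\le F_e(y,A)\le\kappa(1+|A|^p)$ for all $e$, $y$ and $A$.

**A2.** $|F_e(y,A)-F_e(y',A')|\le\kappa(1+|A|+|A'|)^p\,(|y-y'|+|A-A'|)$ for all $e$ and all arguments.

**A3.** Each component of $l$ (of $u$) is either identically $-\infty$ (identically $+\infty$) or has slope at most $\kappa$. Moreover $u-l\ge1/\kappa$, and $l\le0\le u$ on $\partial\Omega$.

Nonzero Lipschitz boundary data can be subtracted from $x$, at the price of changing $\kappa$. We charge one unit for evaluating one $F_e$ at one point, reading the bounds at one node, drawing a random bit, or performing an arithmetic operation or comparison on real numbers.

Fix a tolerance $\epsilon\in(0,1)$. The algorithm uses constants $M\ge2\kappa$, $M'\ge4M$, $\Lambda$, $\gamma_0\le1$, $B\ge\max(2\Lambda,8M)$ and an integer $L$. They depend only on $\epsilon,d,m,p,\kappa$ and are chosen in this order in Section 4. The constant $\Lambda$ bounds $|F_e|$ and the Lipschitz constant of $F_e$ on $\{|A|_\infty\le M'\}$.

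Let $\operatorname{dist}$ be the distance to $\partial\Omega$, and define at the nodes

$$\bar l=\max(l,-M\operatorname{dist}),\qquad \bar u=\min(u,M\operatorname{dist}).$$

These functions have slope at most $M$, and every $x$ between them is feasible. Since A3 gives $l\le\kappa\operatorname{dist}$ and $u\ge-\kappa\operatorname{dist}$, we have

$$\bar u-\bar l\ge\operatorname{dist}/\kappa.\tag{2.2}$$

We suppose that $r\ge2L$, as the problem otherwise has bounded size.

We now build a random hierarchy. Draw $\zeta$ uniformly from $h\mathbb Z^d\cap[0,1)^d$ and, independently, $i_0$ uniformly from $\{L,\dots,2L-1\}$. *Level $i$* is the Freudenthal mesh of size $h_i=2^{-i}$ translated by $\zeta$. The levels are nested, and level $r$ is the given mesh. Set $i_t=\min(r,i_0+tL)$, and let $T$ be the first index with $i_T=r$.

The simplices of level $i_0$ that meet the interior of $\Omega$ are the *roots*. Their union $\Omega'$ has volume at most $3^d$. The *children* of a simplex $Q$ of level $i_t$ are the simplices $Q'\subset Q$ of level $i_{t+1}$. Each root thus carries a tree of depth $T$ whose leaves are elements. A simplex has at most $2^{Ld}$ children, all of equal volume, and $\operatorname{avg}$ denotes the average over them.

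A *step* at $Q$ is the list $s=(s(Q'))$ of the gradients on the children of a continuous function $\varphi:Q\to\mathbb R^m$ that is affine on each child and vanishes on $\partial Q$. The steps form a Euclidean space $\mathcal S_Q$ with $\|s\|^2=\operatorname{avg}|s(Q')|^2$. By the divergence theorem,

$$\operatorname{avg}s(Q')=0\qquad\text{for all }s\in\mathcal S_Q.\tag{2.3}$$

A *plan* assigns a step $s_Q$, with associated function $\varphi_Q$, to every $Q$ that is not a leaf.

A *candidate* is a continuous piecewise affine function $v_0$ of level $i_0$ on $\Omega'$ with $|v_0|_\infty\le M$, slope at most $2M$ and nodal values in $(h_{i_0}/L)\mathbb Z^m$. The numbers of roots and of candidates are bounded independently of $r$. Given a candidate, we call $e\subset\Omega$ *safe* if

$$\bar l+2M'h_{i_0}\le v_0\le\bar u-2M'h_{i_0}$$

at all its vertices. We set $\tilde F_e(A)=F_e(v_0(z_e),A)$ on safe elements, $\tilde F_e=\Lambda$ on the other elements of $\Omega$, and $\tilde F_e=0$ outside $\Omega$. For $|A|_\infty\le3M$, let

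$$G_e(A)=\min\Big\{1,\ \frac{\Lambda+\tilde F_e(A)}B+\Big(\frac{|A|_\infty}M-2\Big)_+\Big\}.$$

Let $G_e=1$ for $3M\le|A|_\infty\le B/2$, and extend $G_e$ with period $B$ in each entry of $A$. These functions take values in $[0,1]$ and share a Lipschitz constant $\kappa_G$ independent of $r$ and $L$. Moreover,

$$BG_e(A)-\Lambda\ge\tilde F_e(A)\ \text{ if }|A|_\infty\le4M,\quad\text{with equality if }|A|_\infty\le2M.\tag{2.4}$$

Consider a root $R$ and a random path from $R$ to a leaf, each child being chosen uniformly. Quantities attached to the simplex of depth $t$ on this path carry the subscript $t$. We write $\mathbb E$ for the expectation, $\mathbb E_t$ for the expectation given the path up to depth $t$, and $\mathbb E_Q$ for the expectation given that it passes through $Q$.

A plan $s$ generates *states* by $A_R=\nabla v_0|_R$ and $A_{Q'}=A_Q+s_Q(Q')$. By (2.3), $A_t$ is a martingale. The *tree problem* is to minimize

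$$\mathcal J_R(s)=\mathbb E\Big[G_T(A_T)+\gamma\sum_{t<T}\|s_t\|^2\Big],\qquad\gamma=\gamma_0/B.\tag{2.5}$$

Its minimum $\mathcal J_R^*$ is attained and is at most one. If $w=v_0+\sum_Q\varphi_Q$, orthogonality of martingale increments gives

$$\tilde f(v_0,s)\stackrel{\rm def}=\sum_R|R|\big(B\mathcal J_R(s)-\Lambda\big)=\int_{\Omega'}\big(BG_e(\nabla w)-\Lambda\big)+\gamma_0\int_{\Omega'}|\nabla(w-v_0)|^2.\tag{2.6}$$

We next define the coarse objective functions used for (2.5). A *table* $V$ assigns to each simplex $Q$ of the tree a continuous $B$-periodic function $V_Q(A)$. It provides the model

$$\mathcal M_Q[V](A,s)=\gamma\|s\|^2+\operatorname{avg}V_{Q'}\big(A+s(Q')\big).$$

Given a plan $\sigma$ and a table $Z$, the table $S=\operatorname{Stop}(\sigma,Z)$ is defined by

$$S_e=Z_e\ \text{ at the leaves},\qquad S_Q(A)=\min\{Z_Q(A),\ \mathcal M_Q[S](A,\sigma_Q)\}\ \text{ elsewhere}.\tag{2.7}$$

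This is the least cost of following $\sigma$ for a while and then paying $Z$.

Because (2.7) nests $T$ averages, we approximate it by a formula that nests only $\nu$ of them. Let $X_t$ be the sum of the first $t$ increments of the state under $\sigma$, and let $Y_t=\gamma\sum_{t'<t}\|\sigma_{t'}\|^2$. For $0\le i\le t\le T$, set

$$P^0_{i,t}(a)=Z_t(a+X_t)+Y_t-Y_i,\qquad P^{b+1}_{i,t}(a)=P^b_{i,t}(a)-\mathbb E_t\min_{i\le t'\le T}P^b_{i,t'}(a).\tag{2.8}$$

For fixed $i$ and $a$, this is the expansion of Goldberg and Chen (2018). We define $\hat S=\operatorname{Stop}_\nu(\sigma,Z)$ by

$$\hat S_t(A)=Z_t(A)-\min_{0\le i\le t}P^\nu_{i,t}(A-X_t).\tag{2.9}$$

Now let plans $\sigma^0=0,\sigma^1,\dots,\sigma^J$ be given, together with a price $\mu\in(0,1]$ for leaving a plan. Let $\mathcal N_Q$ be a finite $\mu/(\kappa_G+2)$-net contained in $\{s\in\mathcal S_Q:\gamma\|s\|^2\le1\}$, and let $\bar q=2+\lceil\mu^{-2}\rceil$. Starting from $W^0_Q(A)=\mathbb E_QG_T(A)$, define for $q=1,\dots,\bar q$

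$$\begin{aligned}
Z^q_Q(A)&=\mu+\min\Big\{W^{q-1}_Q(A),\ \min_{s\in\mathcal N_Q}\mathcal M_Q[W^{q-1}](A,s)\Big\},\qquad Z^q_e=G_e\text{ at the leaves},\\
S^{q,j}&=\operatorname{Stop}(\sigma^j,Z^q),\qquad W^q=\min_{0\le j\le J}S^{q,j}.
\end{aligned}\tag{2.10}$$

We call these the *exact* tables. They are all $\kappa_G$-Lipschitz in $A$. The *hatted* tables $\hat Z^q,\hat S^{q,j},\hat W^q$ are defined in the same way, from $\hat W^0=W^0$, with $\operatorname{Stop}_\nu$ in place of $\operatorname{Stop}$.

The tree problem is solved with tolerance $\delta=\epsilon/(6\cdot3^dB)$. Let $\rho$ be a Fejér kernel of such a degree that $|\rho*g-g|\le\delta$ for all periodic $\kappa_G$-Lipschitz functions $g$. Given a radius $\Delta\in(0,1]$, choose centres $A^1,\dots,A^J$ so that every matrix is within $\Delta/2$ of one of them, in the infinity norm and modulo $B$. Set

$$K=\lceil1/(\gamma\delta\Delta)\rceil,\qquad\eta=1/(\gamma\delta K)\le\Delta.\tag{2.11}$$

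The constants $\Delta$, $\mu$ and $\nu$ are fixed in Section 4, independently of $r$. Below, to *estimate* a quantity means to compute it within $\omega=\mu/(\bar qT)$ by the sampling procedure of Lemma 4.11. Estimates of steps are taken in $\mathcal S_Q$.

---

**Algorithm 2.1: TREE$(R,v_0)$**

**Step 0: Initialization.** Let $\sigma^{0,j}=0$ for $j=0,\dots,J$. Steps 1 and 2 apply for $k=0,\dots,K-1$.

**Step 1: Coarse objective functions.** Define the hatted tables of iteration $k$ from the plans $\sigma^{k,j}$, and let $V^{k,j}=\rho*\hat S^{\bar q,j}$.

**Step 2: Taylor steps.** Let $\sigma^{k+1,0}=0$. For $j\ge1$ and every non-leaf $Q$, let

$$\sigma^{k+1,j}_Q=\sigma^{k,j}_Q-\eta\,\nabla_s\mathcal M_Q[V^{k,0}](A^j,\sigma^{k,j}_Q),\tag{2.12}$$

the gradient being taken in $\mathcal S_Q$.

**Step 3: Selection.** Estimate $\hat W^{\bar q}_R(A_R)$ for each iteration $k$. Return the smallest estimate $\hat{\mathcal J}_R$, and use the plans $\sigma^j$ and tables of that iteration in Step 4.

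**Step 4: Descent.** Define a plan $s$ by applying rule (a) at $R$ with $q=\bar q$. The rules end at the leaves.

(a) If $q=0$, take zero steps at $Q$ and below. Otherwise choose $j$ with the smallest estimate of $\hat S^{q,j}_Q(A_Q)$ and apply (b).

(b) If the estimate of $\hat Z^q_Q(A_Q)$ exceeds that of $\hat S^{q,j}_Q(A_Q)$ by more than $4\mu/\bar q$, let $s_Q$ be an estimate of $\sigma^j_Q$ and apply (b) at each child. Otherwise apply (c).

(c) Choose the alternative with the smallest estimate in the minimum defining $\hat Z^q_Q(A_Q)$. If it is $\hat W^{q-1}_Q(A_Q)$, apply (a) at $Q$ with $q-1$. Otherwise let $s_Q$ be the chosen member of $\mathcal N_Q$ and apply (a) at each child with $q-1$.

---

The main algorithm also uses a truncation $\varphi\mapsto\varphi^\lambda$, described in Lemma 4.1, which limits the slope of a correction.

---

**Algorithm 2.2: Recursive global minimization**

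**Step 0: Initialization.** Draw $\lceil\log_2(2n)\rceil$ independent hierarchies.

**Step 1: Coarse search.** For each hierarchy and candidate, obtain $\hat{\mathcal J}_R$ for every root from Step 3 of Algorithm 2.1. Keep the pair for which $\sum_R|R|(B\hat{\mathcal J}_R-\Lambda)$ is least, and return this value as $\hat f$.

**Step 2: Safeguarded prolongation.** Declare the roots *active*. At an active non-leaf $Q$, obtain $s_Q$ from Step 4 of Algorithm 2.1. A child $Q'$ is active if $\varphi_Q^{8M}=\varphi_Q$ on $Q'$ and $|A_{Q'}|_\infty\le4M$. Otherwise it is *frozen* and receives no further correction.

**Step 3: Projection.** Let $v=v_0+\sum\varphi_Q^{8M}$, the sum being over the active non-leaf simplices. Let $\hat x$ be the nodewise projection of $v$ onto $[\bar l,\bar u]$.

---

Three remarks explain how these algorithms are to be read.

1. Steps 1 and 2 of Algorithm 2.1 are definitions and are never carried out on the whole tree. An entry of a table or plan is estimated only when it is requested.

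2. The descent and the prolongation are also performed on request. Since each correction vanishes on the boundary of its simplex, $\hat x(z)$ involves only the ancestors of one element containing $z$. Each decision uses fresh random bits and is stored once made. All answers therefore refer to the same $\hat x$, whose distribution does not depend on the requests.

3. The box $|A-A^j|_\infty\le\Delta$ acts as a trust region of fixed radius for the Taylor steps $\sigma^j$. Such steps may be taken at every level. The exhaustive steps of rule (c), which deal with nonconvexity, are taken at most $\bar q$ times on any path.

## 3 A motivating lower bound

One might hope that a bounded number of samples determines $f^*$ within $\epsilon$. The following example shows otherwise. Every level contributes an amount of order $1/r$ to its minimum, and these contributions are hard to detect.

**Theorem 3.1** *Let $d=2$, $m=1$, and let there be no bounds. Consider the integrands $F_e(y,A)=\frac12|A|^2-\beta_eA_1$ with $|\beta_e|\le1$, which satisfy A1 and A2 with $p=2$ and $\kappa=4$. There is $c>0$ such that, for large $r$, any randomized algorithm that finds $f^*$ within $10^{-3}$ with probability at least $2/3$ on all these problems needs $c\sqrt r$ element evaluations in the worst case.*

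**Proof.** Let $\Pi$ be the $L^2$ projection onto the gradients of feasible functions, and let $\mathbf e_1=(1,0)$. Then $f^*=-\frac12\|\Pi(\beta\mathbf e_1)\|_{L^2}^2\in[-\frac12,0]$.

In this proof, $Q$ ranges over the dyadic squares in $\Omega$ of side $2^{-i}$ with $0\le i<r$, and $i(Q)=i$. For $a\in\{1,2\}$, let $\chi^a_Q$ equal $1$ on the half of $Q$ where $z_a$ is smaller, $-1$ on the other half, and zero outside $Q$. On each square $z$ of side $h$, put

$$\beta=\sin\theta(z),\qquad\theta(z)=g_z+r^{-1/2}\sum_Qg_Q\chi^a_Q(z),$$

with independent standard Gaussian variables $g_z$ and $g_Q$. This defines two distributions of problems, with expectations $\mathbb E^1$ and $\mathbb E^2$.

The covariance $\Sigma^a$ of $\theta$ has diagonal entries $2$. If $z\ne z'$ and $Q$ is the smallest dyadic square containing both, then

$$\Sigma^a(z,z')=\big(i(Q)+\chi^a_Q(z)\chi^a_Q(z')\big)/r.$$

The covariance of $\beta$ is $\exp(-2)\sinh\Sigma^a$, taken entrywise. By the addition formula for $\sinh$, the two covariances of $\beta$ differ by

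$$\sum_Qw_Q\big(\chi^1_Q\otimes\chi^1_Q-\chi^2_Q\otimes\chi^2_Q\big),\qquad w_Q=\exp(-2)\cosh\frac{i(Q)}r\,\sinh\frac1r,$$

because only the smallest common square contributes to a given entry. Note that $\exp(-2)/r\le w_Q\le1/r$. Hence

$$2(\mathbb E^2f^*-\mathbb E^1f^*)=\sum_Qw_Q\big(\|\Pi(\chi^1_Q\mathbf e_1)\|_{L^2}^2-\|\Pi(\chi^2_Q\mathbf e_1)\|_{L^2}^2\big).\tag{3.1}$$

Rescale $Q$ to $[0,1]^2$ and let $\varphi(z)=\min(z_1,1-z_1)_+\,\psi(z_2)$. Here $\psi$ equals one on $[0,1]$, vanishes outside $[-\frac12,\frac32]$, and is affine on the two remaining intervals. Then $\int\chi^1_Q\partial_1\varphi=1$ and $\int|\nabla\varphi|^2=5/3$.

The nodal interpolants of $\varphi$ converge to it in $H^1$, and $3/5>1/2$. There is therefore an absolute constant $i_*$ such that $\|\Pi(\chi^1_Q\mathbf e_1)\|_{L^2}^2\ge|Q|/2$ whenever $i(Q)\le r-i_*$ and $Q$ touches neither the top nor the bottom of $\Omega$. The excluded squares have total area at most $i_*+4$.

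With $\varphi'(z_1,z_2)=\varphi(z_2,z_1)$, the field $(\partial_2\varphi',-\partial_1\varphi')$ is orthogonal in $L^2(\mathbb R^2)$ to the range of $\Pi$. Its inner product with $\chi^2_Q\mathbf e_1$ is one. Bessel's inequality thus gives $\|\Pi(\chi^2_Q\mathbf e_1)\|_{L^2}^2\le2|Q|/5$ for every $Q$. The sum in (3.1) is therefore at least $\exp(-2)/10-O(1/r)$, and $\mathbb E^2f^*-\mathbb E^1f^*\ge0.006$ for large $r$.

Take the median of a fixed number of runs of the algorithm, so that it fails with probability at most $10^{-3}$, and project the output onto $[-\frac12,0]$. The mean error is then at most $0.0015$. The mean outputs under the two distributions differ by at least $0.003$, so the laws of the output are at total variation distance at least $0.006$.

Now fix the random bits, and let each evaluation reveal $\theta$ on the corresponding square. We may suppose that exactly $N$ distinct squares are queried. The observed vector $\theta\in\mathbb R^N$ determines these squares. Its density $p_a$ is a product of conditional densities, and so equals the centred Gaussian density whose covariance $\Sigma_a$ is the corresponding submatrix of $\Sigma^a$.

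We have $\Sigma_a\succeq I$ and $\|\Sigma_1-\Sigma_2\|_2\le2N/r$. Each matrix is thus at most $1+2N/r$ times the other, and

$$\log\frac{p_1(\theta)}{p_2(\theta)}\le\frac Nr\big(N+\theta^T\Sigma_1^{-1}\theta\big).$$

Under the first distribution, $\theta^T\Sigma_1^{-1}\theta$ is the sum of the squares of $N$ normalized innovations and has mean $N$. The relative entropy is therefore at most $2N^2/r$. Pinsker's inequality bounds the total variation distance by $N/\sqrt r$, whence $N\ge0.006\sqrt r$. □

## 4 Convergence theory

We first show that the tree problems represent (2.1) faithfully. Up to Lemma 4.4, $c$ denotes constants that depend only on $\epsilon,d,m,p,\kappa$, and not on the later choices of $B$ and $L$. We begin with a discrete Lipschitz truncation (compare Diening, Kreuzer and Süli, 2013).

**Lemma 4.1** *There is $c_0=c_0(d)$ with the following property. Let $D$ be a bounded convex union of simplices of a Freudenthal mesh, let $\varphi$ be continuous and piecewise affine on $D$ and zero on $\partial D$, and let $\lambda>0$. Then there is a function $\varphi^\lambda$ of the same kind, with slope at most $c_0\lambda$, such that the simplices on which $\varphi^\lambda\not\equiv\varphi$ have total volume at most*

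$$\frac{c_0}\lambda\int_{\{|\nabla\varphi|_\infty>\lambda\}}|\nabla\varphi|_\infty.$$

*It can be computed with work depending only on $d$, $m$ and the number of simplices in $D$.*

**Proof.** The constants in this proof depend only on $d$. Extend $\varphi$ by zero and let $\Theta$ be the centred maximal function of $|\nabla\varphi|_\infty$. The weak-type maximal inequality (Stein, 1970, Chapter I) bounds $|\{\Theta>2\lambda\}|$ by the displayed quantity.

Integration along rays shows that the mean of $|\varphi-\varphi(z)|_\infty$ over a ball of centre $z$ and radius $a$ is at most $ca\Theta(z)$. We apply this to two overlapping balls, and to the ball of radius $2\operatorname{dist}(z,\partial D)$, a fixed fraction of which lies outside $D$. This gives

$$|\varphi(z)-\varphi(z')|_\infty\le c|z-z'|\big(\Theta(z)+\Theta(z')\big),\qquad|\varphi(z)|_\infty\le c\operatorname{dist}(z,\partial D)\,\Theta(z).$$

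If a simplex contains a point $z'$ with $\Theta(z')\le2\lambda$, then $\Theta\le c\lambda$ at its vertices. For radii above the mesh size, this follows by enlarging the ball. For smaller radii, it follows because the gradient on each neighbouring simplex is constant, and hence at most $c\Theta(z')$.

Thus $\varphi$ is $c_0\lambda$-Lipschitz, componentwise for the $\ell_1$ distance, on the set consisting of these vertices and the boundary nodes. Extend it to the other nodes by McShane's formula. Every altered simplex lies in $\{\Theta>2\lambda\}$. A set of nodes with the required Lipschitz and volume properties can be found by enumeration. □

**Lemma 4.2** *There are $M\ge2\kappa$ and $\lambda_0>0$, depending only on $\epsilon,d,m,p,\kappa$, and a function $y$ of slope at most $M$, such that $f(y)\le f^*+2\epsilon$ and, at all nodes,*

$$\bar l+\lambda_0\operatorname{dist}\le y\le\bar u-\lambda_0\operatorname{dist}.$$

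**Proof.** The projection of zero onto $[l,u]$ is feasible and has slope at most $\kappa$. By A1, a global minimizer $x^*$ exists and $\int|\nabla x^*|^p\le c$.

Apply Lemma 4.1 to $x^*$ with $\lambda=2^j$, and let $b_j$ be the altered volume. Since $p>1$,

$$\sum_{j\ge1}2^{jp}b_j\le c_0\int|\nabla x^*|_\infty\sum_{2^j<|\nabla x^*|_\infty}2^{j(p-1)}\le c.$$

Project the truncated function onto $[l,u]$. The result $y_1$ is feasible, has slope at most $\max(c_02^j,\kappa)$, and equals $x^*$ on the unaltered elements. By A1, $f(y_1)\le f^*+c2^{jp}b_j$. This is at most $f^*+\epsilon$ for some $j$ bounded in terms of $\epsilon,d,m,p,\kappa$, which determines $M$.

Since $y_1$ vanishes on $\partial\Omega$, it lies between $\bar l$ and $\bar u$. Take $y=(1-\theta)y_1+\theta(\bar l+\bar u)/2$ with a small fixed $\theta>0$, and use A2 and (2.2). □

We now fix $M'=(4+8c_0)M$, then $\Lambda$, and $\gamma_0=\epsilon/(16\cdot3^dmdM^2)$.

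**Lemma 4.3** *If $B$ and $L$ are large enough, then for every hierarchy, candidate $v_0$ and plan $s$, Steps 2 and 3 of Algorithm 2.2 give a feasible point with $f(\hat x)\le\tilde f(v_0,s)+\epsilon$. The required size of $B$ does not depend on $L$.*

**Proof.** Feasibility is immediate. The slopes of $v$ and $\hat x$ are at most $M'$, so $f(\hat x)\le\Lambda$. We may therefore assume that $\tilde f(v_0,s)\le\Lambda$. Then (2.6) gives $\int G_e(\nabla w)\le c/B$ and $\int|\nabla w|^2\le c$.

Where $|\nabla w|_\infty>3M$, either $G_e(\nabla w)=1$ or $|\nabla w|_\infty\ge B/2$. This set thus has volume at most $c/B$, and the Cauchy–Schwarz inequality yields

$$\int_{\Omega'}(|\nabla w|_\infty-3M)_+\le cB^{-1/2}.\tag{4.1}$$

Call a child $Q'$ of an active simplex $Q$ *large* if $|A_{Q'}|_\infty>4M$. If $|s_Q(Q')|_\infty>8M$, then $Q'$ is large and $|s_Q(Q')|_\infty\le2|A_{Q'}|_\infty$. By Lemma 4.1, the total frozen volume is at most

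$$c\sum_{Q'\text{ large}}|Q'|\,(|A_{Q'}|_\infty-3M)_+.$$

Large simplices are frozen, so their interiors are disjoint. Also, $A_{Q'}$ is the mean of $\nabla w$ on $Q'$. Jensen's inequality and (4.1) therefore bound the frozen volume by $cB^{-1/2}$.

The function $v-v_0$ vanishes on the boundary of each root, so $|v-v_0|_\infty\le2M'h_{i_0}$. Hence $\hat x=v$ on safe elements. On an active leaf, $\nabla v=\nabla w$ and $|\nabla w|_\infty\le4M$. By (2.4), the integrand of $f(\hat x)$ on such a leaf is at most $BG_e(\nabla w)-\Lambda+c2^{-L}$. This also holds if the leaf is unsafe, or if it lies outside $\Omega$, where we take the integrand to be zero. On the other leaves, the integrand is at most $\Lambda\le(BG_e(\nabla w)-\Lambda)+2\Lambda$. Altogether,

$$f(\hat x)\le\tilde f(v_0,s)+c2^{-L}+cB^{-1/2}.\qquad□$$

With $B$ now fixed, we prove the converse estimate.

**Lemma 4.4** *If $L$ is large enough, then with probability at least $1/2$ the random hierarchy admits a candidate and a plan with $\tilde f(v_0,s)\le f^*+4\epsilon$.*

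**Proof.** Extend the function $y$ of Lemma 4.2 by zero. Let $y_i$ be its nodal interpolant at level $i$, which has slope at most $M$, and let $\xi_i=y_i-y_{i-1}$.

Consider a node $z$ of level $i$, and let $b\in\{0,1\}^d$ be the parity vector of $(z-\zeta)/h_i$. If $b=0$, then $z$ is a node of level $i-1$. Otherwise it is the midpoint of the edge of level $i-1$ with ends $z\pm h_ib$. In both cases,

$$\xi_i(z)=y(z)-\tfrac12\big(y(z+h_ib)+y(z-h_ib)\big).$$

Define $E_i(b)=h^dh_i^{-2}\sum_{z\in h\mathbb Z^d}|y(z+h_ib)-y(z)|^2$. The parallelogram law gives

$$h^dh_i^{-2}\sum_{z\in h\mathbb Z^d}\Big|y(z)-\tfrac12\big(y(z+h_ib)+y(z-h_ib)\big)\Big|^2=E_i(b)-E_{i-1}(b).\tag{4.2}$$

These nonnegative numbers do not depend on the hierarchy, and their sum over $i$ is at most $E_r(b)\le c$.

For $i_t<i\le i_{t+1}$, let $\xi_i^0$ be the function of level $i$ that equals $\xi_i$ at the nodes on boundaries of simplices of level $i_t$, and vanishes at the other nodes. The functions $\sum_{i_t<i\le i_{t+1}}(\xi_i-\xi_i^0)$ vanish on these boundaries and so define a plan. Let $v_0$ be the candidate obtained by rounding the nodal values of $y_{i_0}$. Then

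$$w-y=(v_0-y_{i_0})-\sum_{i>i_0}\xi_i^0,\qquad|\nabla(v_0-y_{i_0})|_\infty\le1/L.\tag{4.3}$$

Put $a_i^2=h_i^{d-2}\sum_z|\xi_i^0(z)|^2$, the sum being over the nodes of level $i$. For fixed $i_0$, a given point of $h\mathbb Z^d$ is such a node with probability $(h/h_i)^d$. Conditionally on this, it lies on a hyperplane of level $i_t$ with probability at most $d^22^{-(i-i_t)}$. By (4.2), the mean of $a_i^2$ over $\zeta$ is at most

$$d^2\,2^{-(i-i_t)}\sum_b\big(E_i(b)-E_{i-1}(b)\big).$$

For fixed $i$, each value of $i-i_t$ in $\{1,\dots,L\}$ arises from at most one $i_0$. The mean of $\sum_{i>i_0}a_i^2$ over $\zeta$ and $i_0$ is therefore at most $c/L$.

For $i<j$, a nodal basis function of level $j$ centred in the interior of a simplex of level $i$ has a gradient orthogonal to $\nabla\xi_i^0$. The supports of the other basis functions fill a fraction at most $c2^{i-j}$ of each simplex of level $i$. This gives the strengthened Cauchy–Schwarz inequality $|\int\nabla\xi_i^0\cdot\nabla\xi_j^0|\le c2^{-|i-j|/2}a_ia_j$, and hence $\int|\nabla\sum_i\xi_i^0|^2\le c\sum_ia_i^2$. By (4.3) and Markov's inequality, with probability at least $1/2$,

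$$\int_{\Omega'}|\nabla(w-y)|^2\le c/L.$$

Suppose that this holds and that $c/L\le1$. Since $y-v_0$ has slope at most $3M$, our choice of $\gamma_0$ makes the last term of (2.6) at most $\epsilon$. Next, $|v_0-y|_\infty\le c2^{-L}$. By Lemma 4.2, the unsafe elements of $\Omega$ lie within $c2^{-L}$ of $\partial\Omega$. The equality in (2.4) then gives

$$\tilde f(v_0,s)\le f(y)+c2^{-L}+cB\kappa_GL^{-1/2}+\epsilon,$$

which is at most $f^*+4\epsilon$ for large $L$. □

We fix $L$ and turn to Algorithm 2.1. From now on, $c$ may also depend on $B$, $L$, $\delta$ and $\rho$. It never depends on $r$, $\Delta$, $J$, $K$, $\mu$ or $\nu$. Under $\mathbb E_Q$, sums over $t$ run from the depth of $Q$ to $T-1$. For a plan $\sigma$, we write

$$\|\sigma\|_*^2=\max_Q\mathbb E_Q\sum_t\|\sigma_t\|^2.$$

The next lemma shows that (2.9) approximates (2.7) while satisfying one of its inequalities exactly. An error in that inequality could accumulate over the $T$ levels.

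**Lemma 4.5** *Let $0\le Z\le2$, $\nu\ge1$, $S=\operatorname{Stop}(\sigma,Z)$ and $\hat S=\operatorname{Stop}_\nu(\sigma,Z)$. Then $\hat S=Z$ at the leaves, and*

$$\hat S_Q(A)\le\mathcal M_Q[\hat S](A,\sigma_Q),\qquad0\le\hat S\le S\le\hat S+(9+4\|\sigma\|_*^4)\,\nu^{-1/2}.$$

**Proof.** Fix $a$. By induction, $P^b_{i,t}$ is nonnegative and nonincreasing in $b$. By (2.8), $N_{i,t}=P^0_{i,t}-P^\nu_{i,t}$ is a nonnegative martingale for $t\ge i$. Definition (2.9) reads

$$\hat S_t(a+X_t)+Y_t=\max_{i\le t}\,(N_{i,t}+Y_i).$$

The right-hand side is a submartingale, which proves the first inequality. It also shows that $\hat S_t(a+X_t)\ge N_{t,t}\ge0$. Clearly $\hat S\le Z$, with equality at the leaves because $P^1_{T,T}=0$. Backward induction gives $\hat S\le S$.

Taking $t=T$ in (2.8), we find on every path that

$$\nu\min_tP^\nu_{i,t}\le\sum_{b<\nu}\min_tP^b_{i,t}\le P^0_{i,T}.$$

Let $\tau$ be the first $t\ge i$ with $P^\nu_{i,t}\le\nu^{-1/2}$, or $T$ if there is none. In the latter case $P^0_{i,T}>\nu^{1/2}$. Thus

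$$\mathbb E_iP^\nu_{i,\tau}\le\nu^{-1/2}\big(1+\mathbb E_i(P^0_{i,T})^2\big).$$

Since $(Y_T-Y_i)^2\le2\sum_{t\ge i}\|\sigma_t\|^2(Y_T-Y_t)$, we have $\mathbb E_i(Y_T-Y_i)^2\le2\|\sigma\|_*^4$. Hence $\mathbb E_i(P^0_{i,T})^2\le8+4\|\sigma\|_*^4$. Finally, (2.7) and optional stopping give

$$S_i(a+X_i)\le\mathbb E_iP^0_{i,\tau}=N_{i,i}+\mathbb E_iP^\nu_{i,\tau},$$

and $N_{i,i}\le\hat S_i(a+X_i)$. □

Because $\sigma^0=0$, we have $W^q\le S^{q,0}\le W^0\le1$. It follows by induction that, for any $\nu$, each hatted table is nonnegative and bounded by its exact counterpart, which is at most two. Convolution with $\rho$ commutes with translations and preserves inequalities. Therefore

$$0\le V^{k,j}\le2,\qquad V^{k,j}_Q(A)\le\mathcal M_Q[V^{k,j}](A,\sigma_Q^{k,j}),\qquad V_e^{k,j}=\rho*G_e\text{ at the leaves}.\tag{4.4}$$

Call a table *smooth* if its entries are trigonometric polynomials of degree at most that of $\rho$. Let $[\,\cdot\,]$ denote the mean over one period. For a smooth table $V$, define

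$$\bar V_Q=\operatorname{avg}V_{Q'},\qquad\operatorname{dr}_QV=\bar V_Q-V_Q,\qquad\operatorname{var}_QV=\operatorname{avg}\big[(V_{Q'}-\bar V_Q)^2\big].$$

All norms on these polynomials are equivalent. By (2.3), we may subtract $\nabla\bar V_Q(A)$ from $\nabla V_{Q'}(A)$ in the linear term of a Taylor expansion. If $|V|\le\lambda$, this gives

$$\big|\operatorname{avg}V_{Q'}(A+s(Q'))-\bar V_Q(A)\big|\le c\big(\sqrt{\operatorname{var}_QV}\,\|s\|+\lambda\|s\|^2\big).\tag{4.5}$$

If $|V|\le2$, the same subtraction shows that $g(A,s)=\nabla_s\mathcal M_Q[V](A,s)$ satisfies

$$\|g(A,s)\|+\|\partial_Ag(A,s)\|\le c\big(\sqrt{\operatorname{var}_QV}+\|s\|\big).\tag{4.6}$$

The third derivatives of $\mathcal M_Q[V]$ in $s$ are then also bounded by $c$.

We need one more inequality. Suppose that $|V|\le\lambda$ and that $\operatorname{dr}_QV\ge-b_Q$ for numbers $b_Q\ge0$. Then $(V_Q+\lambda)^2-(\bar V_Q+\lambda)^2\le4\lambda b_Q$, and so

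$$\operatorname{var}_QV\le\operatorname{avg}[(V_{Q'}+\lambda)^2]-[(V_Q+\lambda)^2]+4\lambda b_Q.$$

Telescoping along the path yields

$$\mathbb E_Q\sum_t\operatorname{var}_tV\le4\lambda^2+4\lambda\,\mathbb E_Q\sum_tb_t.\tag{4.7}$$

We measure the activity of iteration $k$ at $Q$ by

$$\alpha_Q^k=\operatorname{var}_QV^{k,0}+[\operatorname{dr}_QV^{k,0}],\qquad\bar\alpha_Q=\frac1K\sum_{k<K}\alpha^k_Q.$$

**Lemma 4.6** *For all $Q$, $k$ and $j$,*

$$0\le\operatorname{dr}_QV^{k,0}\le c\alpha^k_Q,\qquad\mathbb E_Q\sum_t\alpha_t^k\le18,\qquad\|\sigma_Q^{k,j}\|^2\le c\bar\alpha_Q.$$

*In particular, $\|\sigma^{k,j}\|_*\le H$ for a constant $H$ independent of $r,\Delta,J,K,\mu,\nu$.*

**Proof.** By (4.4) with $j=0$, the function $\operatorname{dr}_QV^{k,0}$ is nonnegative. As a trigonometric polynomial of bounded degree, it is at most $c$ times its mean. These means telescope to at most $2$, and (4.7) with $b=0$ bounds the sum of the variances by $16$.

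By (2.12) and (4.6),

$$\|\sigma_Q^{k+1,j}\|\le(1+c\eta)\|\sigma_Q^{k,j}\|+c\eta\sqrt{\alpha_Q^k}.$$

Hence $\|\sigma_Q^{k,j}\|\le c\eta\exp(c\eta K)\sum_{k'<K}(\alpha_Q^{k'})^{1/2}$. The conclusion follows from the Cauchy–Schwarz inequality, since $\eta K=1/(\gamma\delta)$. □

Given $\mu$, we choose $\nu$ so that $(9+4H^4)\nu^{-1/2}\le\mu/\bar q^2$. The operations in (2.10) are nonexpansive in the supremum norm. Lemma 4.5 and induction on $q$ thus show that

$$\text{every hatted table is within }\mu/\bar q\text{ of its exact counterpart.}\tag{4.8}$$

The next lemma expresses that changing plan, or taking one arbitrary step, costs little. Its first argument is borrowed from Hanouzet and Joly (1978).

**Lemma 4.7** *Let $W=W^{\bar q}$ be the exact table of iteration $k$. For all $j$, all non-leaf $Q$ and all $s\in\mathcal S_Q$,*

$$\rho*W-\mu\le V^{k,j}\le\rho*W+2\mu,\qquad V^{k,j}_Q(A)\le\mathcal M_Q[V^{k,j}](A,s)+4\mu.\tag{4.9}$$

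*If $\mu$ is small enough, then $D^{k,j}=V^{k,j}-V^{k,0}$ satisfies $\mathbb E\sum_t\operatorname{var}_tD^{k,j}\le c\mu$.*

**Proof.** The map $\Phi:W^{q-1}\mapsto W^q$ is monotone and concave, and sends the constant table $-\mu$ to a nonnegative table. We claim that

$$W^q+\mu\ge(1-\lambda_q)(W^{q-1}+\mu),\qquad\lambda_q=(1+\mu)^{1-q}.$$

This is clear for $q=1$. If it holds for $q$, then $W^q\ge(1-\lambda_q)W^{q-1}+\lambda_q(-\mu)$. Applying $\Phi$ gives $W^{q+1}\ge(1-\lambda_q)W^q$. The claim for $q+1$ follows because $W^q\le(W^q+\mu)/(1+\mu)$. Consequently,

$$W^{\bar q-1}\le W+(1+\mu)^{2-\bar q}\le W+\mu.$$

Write $U=\hat S^{\bar q,j}$. Then $W-\mu\le U\le Z^{\bar q}\le W^{\bar q-1}+\mu\le W+2\mu$, which gives the first part of (4.9).

If $\gamma\|s\|^2>1$, then $U_Q\le1+\mu\le\mathcal M_Q[U](\cdot,s)+\mu$. Otherwise, replacing $s$ by a nearest point of $\mathcal N_Q$ changes $\mathcal M_Q[W^{\bar q-1}]$ by at most $\mu$. Hence

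$$U_Q\le Z_Q^{\bar q}\le2\mu+\mathcal M_Q[W^{\bar q-1}](\cdot,s)\le4\mu+\mathcal M_Q[U](\cdot,s).$$

Convolution with $\rho$ gives the second part of (4.9).

Now $|D^{k,j}|\le3\mu$. By (4.4) and (4.5),

$$\operatorname{dr}_QV^{k,j}\ge-c\big(\operatorname{var}_QV^{k,j}+\|\sigma_Q^{k,j}\|^2\big).$$

Also $\operatorname{var}_QV^{k,j}\le2\alpha_Q^k+2\operatorname{var}_QD^{k,j}$. With Lemma 4.6, this yields

$$\operatorname{dr}_QD^{k,j}\ge-c\big(\alpha_Q^k+\bar\alpha_Q+\operatorname{var}_QD^{k,j}\big).$$

Apply (4.7) with $\lambda=3\mu$. For small $\mu$, the variance term on the right can be absorbed on the left, which proves the last statement. □

We call a non-leaf simplex $Q$ *quiet* if $\alpha_Q^k\le\Delta^4$ for every $k<K$. At such a simplex the models are almost convex, although the $F_e$ are not. The Taylor steps therefore compete, on average over the iterations, with every other step.

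**Lemma 4.8** *Suppose that $\mu\le\Delta^4$, that $Q$ is quiet, and that $A$ is within $\Delta$ of $A^j$ in the infinity norm, modulo $B$. Then, for every $s\in\mathcal S_Q$,*

$$\frac1K\sum_{k<K}\Big(\mathcal M_Q[V^{k,j}](A,s)-V_Q^{k,j}(A)\Big)\ge-\frac{\gamma\delta}2\|s\|^2-c\Delta\big(\|s\|^2+\bar\alpha_Q\big)-\frac c{\Delta K}\sum_{k<K}\operatorname{var}_QD^{k,j}.$$

**Proof.** Write $\sigma_k=\sigma_Q^{k,j}$ and $\phi_k(s)=\mathcal M_Q[V^{k,0}](A,s)$, and consider

$$\psi(b)=\phi_k(\sigma_k+b)-\phi_k(\sigma_k)-\langle\nabla\phi_k(\sigma_k),b\rangle,\qquad b\in\mathcal S_Q.$$

By (4.9), $\phi_k\ge V_Q^{k,0}(A)-4\mu$ everywhere. By Lemma 4.6, (4.5) and (4.6), we have $\phi_k(\sigma_k)\le V_Q^{k,0}(A)+c\Delta^4$ and $\|\nabla\phi_k(\sigma_k)\|\le c\Delta^2$. Thus

$$\psi(b)\ge-c\Delta^4-c\Delta^2\|b\|\ge-c\Delta\|b\|^2\qquad\text{when }\|b\|\ge\Delta.$$

If $0<\|b\|<\Delta$, the bound on third derivatives shows that $\psi(b)/\|b\|^2$ is within $c\Delta$ of the same quotient at $\Delta b/\|b\|$. Hence $\psi(b)\ge-c\Delta\|b\|^2$ for all $b$.

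Let $g_k$ be the gradient used in (2.12). By (4.6), it differs from $\nabla\phi_k(\sigma_k)$ by at most $c\Delta((\alpha_Q^k)^{1/2}+\|\sigma_k\|)$. Therefore

$$\phi_k(s)-\phi_k(\sigma_k)\ge\langle g_k,s-\sigma_k\rangle-c\Delta\big(\|s\|^2+\|\sigma_k\|^2+\alpha_Q^k\big).\tag{4.10}$$

Expanding $\|\sigma_{k+1}-s\|^2$, summing over $k$ and using $\sigma_0=0$ gives

$$\frac1K\sum_k\langle g_k,\sigma_k-s\rangle\le\frac{\|s\|^2}{2\eta K}+\frac\eta{2K}\sum_k\|g_k\|^2\le\frac{\gamma\delta}2\|s\|^2+c\Delta\bar\alpha_Q,\tag{4.11}$$

where we used (2.11), (4.6) and Lemma 4.6.

Finally, we use (4.4), and then (4.5) applied to $D^{k,j}$ with $\lambda=3\mu\le3\Delta$:

$$\begin{aligned}
\mathcal M_Q[V^{k,j}](A,s)-V_Q^{k,j}(A)&\ge\mathcal M_Q[V^{k,j}](A,s)-\mathcal M_Q[V^{k,j}](A,\sigma_k)\\
&\ge\phi_k(s)-\phi_k(\sigma_k)-c\Delta\big(\|s\|^2+\|\sigma_k\|^2\big)-\frac c\Delta\operatorname{var}_QD^{k,j}.
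\end{aligned}$$

Average over $k$ and use (4.10), (4.11) and Lemma 4.6. □

We can now prove that a number of iterations independent of the depth suffices for the tree problem.

**Theorem 4.9** *The constants $\Delta$ and then $\mu$ can be chosen independently of $r$ so that, for some $k<K$, the exact table of iteration $k$ satisfies*

$$W_R^{\bar q}(A_R)\le\mathcal J_R^*+5\delta.$$

*The same holds for any smaller $\mu$.*

**Proof.** Let $s$ be a global minimizer of (2.5), with states $A_t$. Then $\mathbb E\sum_t\|s_t\|^2\le1/\gamma$.

We follow these states with trust regions, measuring distances in the infinity norm modulo $B$. Choose $j_0$ so that $A^{j_0}$ is within $\Delta/2$ of $A_0$. Keep $j_{t+1}=j_t$ if $A_{t+1}$ is within $\Delta$ of $A^{j_t}$. Otherwise *reset* $j_{t+1}$ to the index of a centre within $\Delta/2$ of $A_{t+1}$.

Before each reset, the martingale $A_t$ has moved by more than $\Delta/2$ since the previous one, or since the start. Its increments between successive stopping times are orthogonal, so the expected number of resets is at most $4/(\gamma\Delta^2)$. By Lemma 4.6, the expected number of simplices on the path that are not quiet is at most $18K/\Delta^4$.

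Let $\Psi_t=K^{-1}\sum_kV_t^{k,j_t}(A_t)$, and consider

$$\mathbb E_t\Psi_{t+1}+\gamma\|s_t\|^2-\Psi_t.$$

If the index were not changed, this would be the left-hand side in Lemma 4.8, with $j=j_t$, $A=A_t$ and the step $s_t$. At a quiet simplex we use that lemma. At any other simplex, (4.9) gives the lower bound $-4\mu$. By (4.9) again, a reset changes $\Psi_{t+1}$ by at most $3\mu$.

We sum over $t$, take expectations, and bound $\operatorname{var}_tD^{k,j_t}$ by $\sum_j\operatorname{var}_tD^{k,j}$. Lemmas 4.6 and 4.7 give

$$\Psi_0\le\mathbb E\Big[(\rho*G_T)(A_T)+\gamma\sum_t\|s_t\|^2\Big]+\frac\delta2+c\Delta+c\mu\Big(\frac J\Delta+\frac K{\Delta^4}+\frac1{\Delta^2}\Big).$$

The expectation is at most $\mathcal J_R^*+\delta$. By (4.9) and the choice of $\rho$, the average over $k$ of $W_R^{\bar q}(A_R)$ is at most $\Psi_0+\delta+\mu$.

Choose $\Delta$ so that $c\Delta\le\delta$. This fixes $J$ and $K$. Then choose $\mu\le\Delta^4$ so small that Lemma 4.7 applies and the terms containing $\mu$ total at most $\delta$. □

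**Lemma 4.10** *If $\mu$ is small enough, independently of $r$, and every estimate has error at most $\omega$, then Algorithm 2.1 produces a plan with*

$$\mathcal J_R(s)-\delta\le\hat{\mathcal J}_R\le\mathcal J_R^*+6\delta.$$

**Proof.** By (4.8), every estimate of a table entry, or of an alternative in (2.10), is within $2\mu/\bar q$ of the exact value. The second inequality thus follows from Theorem 4.9.

For the first, assign the exact values $W_Q^q(A_Q)$, $S_Q^{q,j}(A_Q)$ and $Z_Q^q(A_Q)$ to applications of rules (a), (b) and (c), respectively. We compare each value with the cost $\gamma\|s_Q\|^2$ of the step taken by the rule, if any, plus the average value of the applications that follow it.

The choices in (a) and (c) each increase the value by at most $4\mu/\bar q$. Passing from (b) to (c) increases it by at most $8\mu/\bar q$. If (b) takes a Taylor step, then $Z_Q^q(A_Q)>S_Q^{q,j}(A_Q)$, and (2.7) gives

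$$S_Q^{q,j}(A_Q)=\mathcal M_Q[S^{q,j}](A_Q,\sigma_Q^j).$$

Since $S^{q,j}$ is $\kappa_G$-Lipschitz and $\|\sigma_Q^j\|\le H$, using an estimate of $\sigma_Q^j$ costs at most $c\omega$ more.

At the leaves, and in rule (a) with $q=0$, the assigned value equals the remaining cost. Each path contains at most $\bar q$ choices of each kind and at most $T$ Taylor steps. Hence

$$\mathcal J_R(s)\le W_R^{\bar q}(A_R)+16\mu+c\omega T\le\hat{\mathcal J}_R+c\mu.\qquad□$$

All constants are now fixed. It remains to compute the estimates.

**Lemma 4.11** *There is a constant $C$, independent of $r$, with the following property. For $\omega,\beta\in(0,\frac14)$, any quantity estimated in Algorithm 2.1 can be computed within $\omega$, with probability at least $1-\beta$, at cost at most $(2T/\omega)^C\log(1/\beta)$.*

**Proof.** Consider families of functions of $A$, indexed by simplices of the tree and possibly by a depth $i$. Call such a family *cheap* if, for some $C$ depending only on $\epsilon,d,m,p,\kappa$,

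- its members are bounded by $(2T)^C$ and are $(2T)^C$-Lipschitz, and
- for every $\omega\in(0,\frac14)$, any one value can be computed within $\omega$, with probability at least $1-\omega$, at cost $(2T/\omega)^C$.

Vector-valued families are treated entrywise. The family $G_e$ is cheap. The following operations preserve cheapness.

1. *Linear combinations with bounded coefficients, minima and maxima of $O(T)$ quantities attached to a simplex, its children or its ancestors.* Estimate each with accuracy and failure probability a small multiple of $\omega/T$. Squares are treated similarly, using the bound on the values.

2. *Substitution of $A+X$ for $A$, where $X$ is cheap.* Estimate $X$ to the accuracy dictated by the Lipschitz constant, and then evaluate at the computed point.

3. *The expectation $\mathbb E_Q$ of a family attached to the leaves.* By Hoeffding's inequality, it suffices to average over $(2T/\omega)^{O(1)}$ random leaves below $Q$. Estimate each term within $\omega/2$, with a polynomially smaller failure probability.

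4. *Convolution with $\rho$ or with one of its derivatives.* Use a Riemann sum with $(2T/\omega)^{O(1)}$ points. The fixed kernel can be evaluated to the necessary accuracy by its Taylor series.

Each operation replaces $C$ by a larger constant that depends on $C$ but not on $T$.

Formulae (2.8)–(2.10) and (2.12) use only these operations. In particular, the minimum in (2.8) is a quantity attached to a leaf and formed from its ancestors. The gradient in (2.12) is $2\gamma\sigma_Q^{k,j}$ plus the orthogonal projection onto $\mathcal S_Q$ of the list

$$\big(\nabla V^{k,0}_{Q'}(A^j+\sigma_Q^{k,j}(Q'))\big)_{Q'}.$$

Only finitely many spaces $\mathcal S_Q$ occur, so these projections and the nets $\mathcal N_Q$ are precomputed.

The operations are nested to depth $O(K\bar q\nu)$, which does not depend on $T$. All required quantities are therefore cheap. Taking the median of $O(\log(1/\beta))$ independent runs completes the proof. □

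We finally assemble these results.

**Theorem 4.12** *Let $d,m\ge1$, $p>1$, $\kappa\ge1$ and $\epsilon\in(0,1)$. There are a constant $C=C(\epsilon,d,m,p,\kappa)$ and a randomized algorithm with the following properties. For every $r\ge2$ and every problem (2.1) satisfying A1–A3, the algorithm defines a feasible point $\hat x$ and a number $\hat f$ such that*

*(i) $\hat f$, and each requested component of $\hat x$, is computed with at most $C(\log n)^C$ operations and evaluations;*

*(ii) with probability at least $1-1/n$,*

$$f(\hat x)\le f^*+\epsilon\qquad\text{and}\qquad|\hat f-f^*|\le\epsilon.$$

**Proof.** We obtain the errors $7\epsilon$ and $5\epsilon$ in (ii). The theorem then follows on replacing $\epsilon$ by $\epsilon/7$.

If $r<2L$, the box $[\bar l,\bar u]$ has bounded dimension and size, and $f$ has a bounded Lipschitz constant on it. By Lemma 4.2, it suffices to search a grid of bounded size in this box.

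If $r\ge2L$, we use Algorithm 2.2. At most $Cn$ estimates can ever be requested, since the number of simplices in a hierarchy is $O(n)$ and each requires a bounded number of them. Compute each estimate by Lemma 4.11, with fresh random bits and with $\beta=1/(2Cn^2)$. All of them are then accurate with probability at least $1-1/(2n)$. With probability at least $1-1/(2n)$, one of the hierarchies drawn has the property of Lemma 4.4.

Suppose that both events occur, and recall that $6B\delta|\Omega'|\le\epsilon$. Lemmas 4.4 and 4.10 give $\hat f\le f^*+5\epsilon$. Lemmas 4.3 and 4.10 give

$$f^*\le f(\hat x)\le\tilde f(v_0,s)+\epsilon\le\hat f+2\epsilon\le f^*+7\epsilon.$$

This proves (ii).

Step 1 of Algorithm 2.2 requests $O(\log n)$ estimates. One component of $\hat x$ requires $O(T)$ further estimates and at most $T$ truncations on meshes of bounded size. The stored decisions are retrieved by following the same path. Since $T\le r=O(\log n)$ and $1/\omega=O(T)$, Lemma 4.11 proves (i). □

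We add three comments on this result.

1. In two dimensions, for small fixed $\epsilon$, Theorems 3.1 and 4.12 place the worst-case number of element evaluations between two positive powers of $\log n$. The total work thus cannot be independent of the mesh, but it can be polynomial in the number of levels.

2. Writing out all of $\hat x$ naturally requires at least $n$ operations. The theorem says that one need not do so in order to know the optimal value or to inspect a near-optimal solution.

3. Some restriction on the bounds is necessary. If they were arbitrary, one very large lower bound at an unknown node could raise $f^*$ by any amount, and finding that node would require a multiple of $n$ queries.

## 5 Conclusion and perspectives

We have shown that, under A1–A3 and at any fixed absolute accuracy, a nonconvex bound-constrained finite-element problem can be minimized globally after inspecting only polylogarithmically many of its elements. The reason is that the coarse objective functions have bounded total activity along a random path through the hierarchy. They are therefore almost convex at all but a bounded expected number of levels, and Taylor steps suffice wherever they are.

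Several questions remain. We have not tracked the dependence of the exponent on $\epsilon$, which in our proof is very poor, and we do not know whether the exponent must grow as $\epsilon$ tends to zero. Our assumptions also exclude linear growth, discontinuous obstacles, and energies that blow up as a determinant vanishes. In particular, they do not cover the minimum surface example of Gratton et al. (2007). Finally, it would be useful to know whether sampling of this kind can reduce the fine-level work of practical recursive trust-region codes.
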